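# MINIMAX GRADE ESTIMATION OF KULLBACK–LEIBLER INFORMATION NUMBER WITH UNKNOWN BREAKPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler information number is estimated from two real samples of size $n$ when the grade density is bounded by a fixed constant and has at most $k$ steps at unknown places. Uniformly in $k\ge2$, the minimax root mean square error is shown to be of order $\min\{1,\kappa\log(e+1/\kappa)\}+n^{-1/2}$, where $\kappa=k/(n\log n)$. The same order is obtained for $k$ monotone pieces if $k\ge n^{1/2+\delta}$. For step densities the error is asymptotic to $k\log(n/k)/(4n\log k)$, provided that $k/\sqrt n$ and $n/k$ grow faster than every power of $\log n$. All the upper bounds are attained by rank statistics.

## 1. Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from distribution functions $F_1$ and $F_2$ on the line. Suppose that $F_1$ is continuous and $F_2\ll F_1$. Then $F_1(Y_1)$ has a density $g$ on $[0,1]$, the *grade density*, and

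$$\mathrm{KL}=\mathrm{KL}(F_2,F_1)=\int_0^1 g\log g. \tag{1.1}$$

Mielniczuk [12] inserted a rank histogram into (1.1) and proved strong consistency for bounded $g$. We ask how accurately KL can be estimated when $g$ may jump or turn at many unknown places, possibly more than there are observations.

Fix $G>1$. Let $\mathcal S_k$ be the class of pairs $(F_1,F_2)$ such that $g\le G$ and $[0,1]$ can be divided into at most $k$ intervals on each of which $g$ is constant. Replacing "constant" by "monotone" defines the larger class $\mathcal M_k$. For a class $\mathcal C$ put

$$R_n(\mathcal C)=\inf\sup_{\mathcal C}\{\mathrm E(\widehat{\mathrm{KL}}-\mathrm{KL})^2\}^{1/2},$$

the infimum being over all estimators. We prove that, uniformly in $k\ge2$, the risk $R_n(\mathcal S_k)$ is of order

$$r(n,k)=\min\{1,\kappa\log(e+1/\kappa)\}+n^{-1/2},\qquad \kappa=\frac{k}{n\log n}. \tag{1.2}$$

So is $R_n(\mathcal M_k)$ if $k\le\sqrt n/\log n$ or $k\ge n^{1/2+\delta}$ with fixed $\delta>0$. If $k/\sqrt n$ and $n/k$ grow faster than every power of $\log n$, we also find the constant:

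$$R_n(\mathcal S_k)\sim\frac{k\log(n/k)}{4n\log k}. \tag{1.3}$$

The closest earlier results concern known cells. If $F_1$ is uniform and the steps are $k$ given equal intervals, the problem is that of estimating Shannon entropy. Valiant and Valiant [15] showed that about $k/\log k$ observations are then needed. Wu and Yang [18] and Jiao et al. [9] found the minimax error $k/(n\log k)+(\log k)/\sqrt n$ for $n\gtrsim k/\log k$, with no bound on $g$. Two-sample versions are given in [3] and [7]. These methods count the observations in each cell, which is impossible here. By (1.2) the threshold $k/\log k$ survives nevertheless, but the error acquires the factor $\log(1/\kappa)$. Roughly speaking, a small mass on a narrow step cannot be told from the same mass spread over the surrounding gap.

For continuous data, estimators based on data-dependent partitions and on ranks are studied in [17] and [14], and parametric rates for smooth density ratios are obtained in [13] and [8]. Testing problems with unknown intervals are treated in [5] and [6].

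We follow the general scheme of [11], [4], [9] and [18]: unbiased estimation of an approximating functional, and two priors with nearly equal mixtures. Our statistics are weighted sums over spacings of all orders (cf. [16] for spacings of one order). The squared sine and the alternating nodes which give the constant in (1.3) come from the classical theory of Bernstein's inequality ([2], Chapter 11). Upper bounds are proved in Section 2, the order (1.2) in Section 3, and (1.3) in Section 4.

To define the estimator, keep a Poisson number of observations of each sample, with mean $n-n^{3/4}$. If a sample is too short, which has probability $O(e^{-c\sqrt n})$, let the estimate be $0$. All estimates are truncated to $[0,\log G]$, so this event is negligible, and in the upper bounds we write $n$ for the Poisson mean. List the retained observations in increasing order and record only their letters $X$ or $Y$. Extend this word indefinitely in both directions by fair coin tosses.

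Call a sequence $\hat\varphi$ the *score* of a function $\varphi$ if $\mathrm E\hat\varphi(N)=\varphi(y)$ whenever $N$ is Poisson with mean $y\ge0$. Fix $0<\varepsilon\le1/4$, let $\operatorname{sinc}x=(\sin x)/x$, and for $L\ge1$ put

$$h(y)=h_L(y)=\frac{\sin^2\sqrt{Ly}}{L}\operatorname{sinc}^8\frac{\varepsilon\sqrt{Ly}}8,\qquad \chi(y)=e^{-y/2}\operatorname{sinc}^8\frac{\sqrt{Ly}}8,$$

$$u(z)=-\frac{d}{dz}\frac{1-\chi(z)}z,\qquad v(y)=\frac{1-h'(y)}y,\qquad c_L=\int_0^\infty\frac{\chi(z)-h'(z)}z\,dz.$$

For two positions in the word let $m_X$ and $m_Y$ count the letters of each kind strictly between them. The basic estimator is

$$\widehat{\mathrm{KL}}=\frac Tn-c_L,\qquad T=\sum_{YY}\hat\chi(m_X)\hat v(m_Y)-\sum_{XX}\hat h(m_Y)\hat u(m_X). \tag{1.4}$$

The sums run over pairs of $Y$'s and pairs of $X$'s whose left member is a genuine observation. The scores are computed in Lemma 1. Taking the conditional expectation given the ranks removes the auxiliary randomness without increasing the risk.

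Throughout, $c$ and $C$ are positive constants depending only on $G$ and $\varepsilon$, and $n$ is sufficiently large.

## 2. Rate of convergence of the estimator

Transform the observations by $nF_1$. In this section and in Section 4 we write $g(t)$ for $g(t/n)$ and put $g=1$ outside $[0,n]$. The extended word is then that of two independent Poisson processes on the line, with intensities $1$ and $g$. Moreover, $\int_0^ng=n$ and $\int_0^ng\log g=n\mathrm{KL}$.

For a *window* $(t,s)$ we always write $z=s-t$ and $y=\int_t^sg$. The symbol $\iint$ denotes integration with respect to $dt\,dz$ over $0\le t\le n$, $z>0$. Expectations of sums over tuples of points are computed by the Mecke formula ([10], Theorem 4.4): the points are integrated against the intensity and added to the process.

We have $0\le h(y)\le\min(y,1/L)$, $0\le\chi\le1$, $h'(0)=\chi(0)=1$, and

$$L|h^{(j)}(y)|+|\chi^{(j)}(y)|\le CL^j(1+Ly)^{-4},\qquad 0\le j\le3. \tag{2.1}$$

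Consequently $|v|\le CL$, $|v'|\le CL^2$, and

$$|u(z)|\le CL^2(1+Lz)^{-2},\qquad |u(z)-z^{-2}|\le Cz^{-2}(1+Lz)^{-3}. \tag{2.2}$$

**LEMMA 1.** *The scores in* (1.4) *exist and satisfy*

$$|\hat h(m)|\le\min\{Ce^{(2+\varepsilon)^2L/8},(7L)^m\},\qquad |\hat\chi(m)|\le Ce^L2^{-m},$$

$$|\hat v(m)|\le Ce^L,\qquad |\hat u(m)|\le Ce^L(1+m)^{-2}.$$

*Proof.* Computing factorial moments shows that the score of $\cos(b\sqrt y)$ is

$$a_b(m)=\sum_{i=0}^m\frac{(-b^2)^i\,m!}{(2i)!\,(m-i)!}=\frac{H_{2m}(b/2)}{H_{2m}(0)},$$

where $H_{2m}$ is the Hermite polynomial. Clearly $|a_b(m)|\le(1+b^2)^m$.

The function $\psi(x)=e^{-x^2/2}H_{2m}(x)/H_{2m}(0)$ solves $\psi''+(4m+1-x^2)\psi=0$. Hence $\psi'^2+(4m+1-x^2)\psi^2$ decreases for $x\ge0$, which gives $\psi^2\le2$ if $2x^2\le4m+1$. Otherwise we use Cramér's inequality $H_j(x)^2\le1.2\cdot2^jj!\,e^{x^2}$ ([1], 22.14.17). It yields

$$\psi^2\le1.2\cdot4^m\Big/\binom{2m}m\le1.2(2m+1)\le2(1+x^2).$$

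Thus $|a_b(m)|\le2(1+b)e^{b^2/8}$ for all $m$ and $b\ge0$.

Since sinc is the characteristic function of a uniform law, $h(y)=\int\cos(b\sqrt y)\,\mu(db)$ for a signed measure $\mu$ on $[0,(2+\varepsilon)\sqrt L]$ of total variation at most $1/L$. This proves the bounds on $\hat h$. Likewise $\chi$ is an average of the functions $e^{-y/2}\cos(b\sqrt y)$ with $0\le b\le\sqrt L$, whose scores are $2^{-m}a_{\sqrt2b}(m)$.

Finally, $\varphi'$ has the score $\hat\varphi(m+1)-\hat\varphi(m)$, and if $\varphi(0)=0$, then $\varphi(y)/y$ has the score $\hat\varphi(m+1)/(m+1)$. Therefore

$$\hat v(m)=\frac{1-\hat h(m+2)+\hat h(m+1)}{m+1},\qquad \hat u(m)=\frac{1-\hat\chi(m+1)}{m+1}-\frac{1-\hat\chi(m+2)}{m+2},$$

and the remaining bounds follow. ∎

**LEMMA 2.** *Let $S$ be a sum over pairs of points $t<s$ with $0\le t\le n$. Suppose that each term is determined by the letters in $[t,s]$ and is at most $A(1+m_X)^{-7/4}$ in absolute value. Then $\operatorname{Var}S\le CA^2n$.*

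*Proof.* For $\ell=2,4,8,\dots$ let $S_\ell$ collect the pairs with $\ell/2<z\le\ell$, and let $S_1$ collect those with $z\le1$. Split $S_\ell$ into $\lceil n/\ell\rceil$ block sums according to the interval of length $\ell$ containing $t$. Nonadjacent block sums are independent.

Expand the square of a block sum and apply the Mecke formula. Added points can only increase $m_X$, and $\mathrm E(1+m_X)^{-7/2}\le C\ell^{-7/2}$. The pairs of pairs, including those with common points, have total intensity at most $C(\ell\min(\ell,n))^2$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}S_\ell\le CA^2\lceil n/\ell\rceil\min(\ell,n)^2\ell^{-3/2}\le CA^2n\ell^{-1/2}.$$

It remains to add the standard deviations. ∎

**THEOREM 2.1.** *For $k\ge1$, $L\ge1$ and $(F_1,F_2)\in\mathcal M_k$, the estimator* (1.4) *satisfies*

$$\{\mathrm E(\widehat{\mathrm{KL}}-\mathrm{KL})^2\}^{1/2}\le C\Big\{\frac k{nL}\log\Big(e+\frac{nL}k\Big)+\frac{e^{2L}}{\sqrt n}\Big\}.$$

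*Proof.* Lemmas 1 and 2 give $\operatorname{Var}T\le Ce^{4L}n$. For a constant $a\ge0$, integration by parts and Frullani's integral give

$$\int_0^\infty\{a^2\chi(z)v(az)-h(az)u(z)\}\,dz=a\int_0^\infty\frac{\chi(z)-h'(az)}z\,dz=a\log a+c_La,$$

with value $0$ at $a=0$. Take $a=g(t)$, integrate over $t$, and compare with the Mecke formula for $\mathrm ET$. We obtain

$$\mathrm ET-n(\mathrm{KL}+c_L)=B_1-B_2, \tag{2.3}$$

where

$$B_1=\iint\chi(z)\{g(t)g(s)v(y)-g(t)^2v(zg(t))\},\qquad B_2=\iint u(z)\{h(y)-h(zg(t))\}.$$

The total variation of $g$ is at most $Ck$. Thus $\int|g(t+z)-g(t)|\,dt\le Ckz$ and $\int|y-zg(t)|\,dt\le Ckz^2$, whence

$$|B_1|\le Ck\int_0^\infty\chi(z)(Lz+L^2z^2)\,dz\le Ck/L. \tag{2.4}$$

To bound $B_2$ write $h(y)=\int_0^\infty h'(w)I\{y>w\}\,dw$. For fixed $w$ and $z$, the set $\{g>w/z\}$ has at most $Ck$ boundary points. The indicators $I\{y>w\}$ and $I\{zg(t)>w\}$ agree unless $[t,t+z]$ contains one of them. Since $\int|h'|\le C/L$, (2.2) gives

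$$|B_2|\le\frac CL\int_0^\infty|u(z)|\min(n,kz)\,dz\le\frac{Ck}L\log\Big(1+\frac{nL}k\Big).\qquad∎$$

For $k$ near $\sqrt n$ no single $L$ in Theorem 2.1 gives (1.2). For step densities this can be remedied by letting $L$ grow with the length of the window.

We call the steps of $g$, together with the two half-lines, *pieces*. Their at most $k+1$ endpoints are the *breakpoints*, and a window containing a breakpoint is *broken*. For given $z$, the left ends of broken windows occupy length at most $z$ in each piece. Hence, for $\varphi\ge0$ with $\varphi(0)=0$,

$$\iint_{\rm broken}\varphi(zg(t))z^{-2}\le k\int_0^\infty\varphi(w)\frac{dw}w. \tag{2.5}$$

**THEOREM 2.2.** *There is a rank estimator, not depending on $k$, whose root mean square error on $\mathcal S_k$ is at most $C(k/n+n^{-1/2})$.*

*Proof.* Take $L=1$. For $D\ge1$ let $U_D(z)=\int_0^{1/D}\theta e^{-\theta z}d\theta$. Its score is

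$$\int_0^{1/D}\theta(1-\theta)^md\theta\le\min\{D^{-2},(1+m)^{-2}\}\le D^{-1/4}(1+m)^{-7/4}.$$

Put $D_i=\exp(2^{i+3})$ and

$$Q(y,z)=h_1(y)u(z)+\sum_{i\ge1}\{h_{2^i}(y)U_{D_i}(z)-h_{2^{i-1}}(y)U_{2D_i}(z)\}.$$

In the second sum of (1.4) use the corresponding series of products of scores. Since $|\hat h_{2^i}|\le CD_i^{1/8}$, Lemma 2 shows that the new statistic has variance at most $Cn$.

For $y=az$, each expression in braces has integral $0$ over $z>0$, by a change of scale. So (2.3) holds with $B_2$ replaced by

$$B_2'=\iint_{\rm broken}\{Q(y,z)-Q(zg(t),z)\},$$

and it is enough to prove $|B_2'|\le Ck$.

Rearranging, $Q(y,z)=\sum_{i\ge0}h_{2^i}(y)u_i(z)$, where $u_0=u-U_{2D_1}$ and $u_i=U_{D_i}-U_{2D_{i+1}}$ for $i\ge1$. The definition of $U_D$ and (2.2) give $\sum_iz^2|u_i(z)|\le C$ and $\int z|u_i(z)|\,dz\le C2^i$. Thus $|Q|\le Cz^{-2}\Phi$, where

$$\Phi(y,z)=\sum_{i\ge0}z^2|u_i(z)|\min(y,4^{-i}/y).$$

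This function satisfies

$$\Phi(y,z)\le C\min(y,1/y),\qquad \sup_{y\ge0}\int_0^\infty\Phi(y,z)\frac{dz}z\le C, \tag{2.6}$$

and $\Phi(y',z)\le2\Phi(y,z)$ for $y\le y'\le2y$. By (2.5) and (2.6) the terms $Q(zg(t),z)$ contribute at most $Ck$.

It remains to integrate $\Phi(y,z)z^{-2}$ over broken windows. Let $P$ and $P'$ be the pieces containing $t$ and $s$. For fixed $P$, the windows with $z\ge|P|$ have $\iint z^{-2}\le1$, and the same holds for $P'$. These windows contribute at most $Ck$.

For any other window, all pieces between $P$ and $P'$ are shorter than both. Such a pair is determined by its shorter member and a direction, so there are at most $2(k+2)$ pairs. Fix one. Let $z_0$ be the distance between $P$ and $P'$, and $y_0$ the integral of $g$ between them. Put $w=z-z_0$, and let $\theta w$ be the length of the part of the window in $P$. Then $dt\,dz=w\,dw\,d\theta$ and $y=y_0+a_\theta w$, where $a_\theta$ is a convex combination of the two heights. Note that $wz^{-2}\le1/z\le1/w$.

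Where $a_\theta w\le y_0$, use $\Phi(y,z)\le2\Phi(y_0,z)$ and the second bound in (2.6). Where $a_\theta w>y_0$, use $\Phi(y,z)\le C\min\{a_\theta w,1/(a_\theta w)\}$. Both integrals are bounded uniformly in $\theta$, so each pair contributes at most $C$. ∎

## 3. Order of the minimax risk

We begin with two Poisson mixtures which almost coincide, except at the values $0$ and $1$. Let $P_m(y)=e^{-y}y^m/m!$ and

$$y_i=\frac{\pi^2i^2}{4L},\qquad \lambda_i=\frac8{\pi^2i^2}\,e^{-\varepsilon y_i}\operatorname{sinc}^8\frac{\varepsilon\pi i}{16},\qquad i\ge1.$$

The sum of the $\lambda_i$ over odd $i$ is at most $1$, and over even $i$ at most $1/3$.

**LEMMA 3.** *For $L\ge1$,*

$$\sum_{m\ge1}\Big|\frac{I\{m=1\}}L+\sum_{i\ge1}(-1)^i\lambda_iP_m(y_i)\Big|\le Ce^{-(1-2\varepsilon)L/2}.$$

*Proof.* Put

$$\varphi_m(x)=\operatorname{sinc}^8(\varepsilon\sqrt L\,x/8)\,e^{-(1+\varepsilon)x^2}x^{2m-2}/m!.$$

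The $m$-th expression equals $L^{-1}\sum_{j\in\mathbb Z}(-1)^j\varphi_m(\pi j/(2\sqrt L))$. By Poisson summation this is

$$\frac2{\pi\sqrt L}\sum_{l\text{ odd}}\int_{-\infty}^\infty\varphi_m(x)e^{2\mathrm il\sqrt L\,x}dx,$$

with $l$ of both signs. Move the line of integration to imaginary part $\operatorname{sgn}(l)\sqrt L/2$. The exponential then has modulus $e^{-|l|L}$. Since $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}$,

$$\sum_{m\ge1}|\varphi_m(x\pm\mathrm i\sqrt L/2)|\le e^{\varepsilon L/2}e^{-(1+\varepsilon)(x^2-L/4)}e^{x^2+L/4}=e^{-\varepsilon x^2}e^{L/2+3\varepsilon L/4}.$$

Integrating over $x$ and summing over $l$ completes the proof. ∎

**LEMMA 4.** *Let $k\ge\sqrt n$.*

(a) *We have $R_n(\mathcal S_k)\ge c\min\{1,\kappa\log(e+1/\kappa)\}$.*

(b) *If $\log(n/k)/\log\log n\to\infty$, then*

$$R_n(\mathcal S_k)\ge(1-o(1))\frac{k\log(n/k)}{4n\log k},$$

*even if $F_1$ is known to be uniform on $[0,1]$.*

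*Both bounds hold also for the mean absolute error.*

*Proof.* Since $\mathcal S_k$ increases with $k$, we may assume that $\kappa$ is below a small constant. Put

$$L=\frac{\log k}{1-3\varepsilon},\qquad K=\frac{(1-\varepsilon)k}2,\qquad J=\lceil\log^2k\rceil,\qquad \beta=1-\frac1G.$$

Regard $[0,\beta)$ as a circle. A *spike* of mass $y$ is that mass spread evenly over an arc of length $b$, to be chosen below, with uniformly distributed centre. We define two priors for a random measure $\sigma$ on the circle. The numbers of spikes of each kind are independent Poisson variables, and the centres are independent.

* Under prior 1 there are on average $K\lambda_i$ spikes of mass $y_i$ for each odd $i$.
* Under prior 0 the same holds for each even $i$, and in addition the mass $K/L$ is spread evenly over the circle.
* Under both priors there are on average $KJ^{-4}$ further spikes of each of the masses $1,\dots,J$.

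The total mass $|\sigma|$ has mean at most $Ck/L$ and variance at most $Ck$. The expected number of spikes is at most $K(1+J^{-3})$. Hence, with probability tending to one, $|\sigma|\le Ck/L$ and there are at most $k/2-1$ spikes.

Given $\sigma$, draw a Poisson process with intensity $\sigma$. Each spike produces a cluster of points. A cluster of size one is a uniform point of the circle, so we may count the points of the evenly spread mass as such clusters. Under prior $a$, the numbers of clusters of sizes $m\ge1$ are independent Poisson variables with means $Kp_m^a$, say. Given these numbers, the law of the process does not depend on $a$.

The differences $p_m^0-p_m^1$ are the expressions in Lemma 3. For $m\le J$ the common spikes ensure $p_m^a\ge cJ^{-5}$. For $m>J$ we use $e^{-\varepsilon y}\sum_{m>J}P_m(y)\le(1+\varepsilon)^{-J}$. The squared Hellinger distance between the two laws of the process is therefore at most

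$$K\sum_{m\ge1}\Big(\sqrt{p_m^0}-\sqrt{p_m^1}\Big)^2\le CkJ^5e^{-(1-2\varepsilon)L}+Ck(1+\varepsilon)^{-J}\to0. \tag{3.1}$$

Let $\tau=1$ in case (a) and $\tau=0$ in case (b), and put $n_*=(1+\tau)(1+\varepsilon)n$. Let $F_1$ and $F_2$ be the normalizations of

$$\nu_1=\mathrm{Unif}[0,1]+\tau\sigma/n_*,\qquad \nu_2=\mathrm{Unif}[\beta,1]+\sigma/n_*.$$

Poisson processes with intensities $(1+\varepsilon)n\nu_1$ and $(1+\varepsilon)n\nu_2$ are obtained from the process above by random labelling and by adding points independent of $\sigma$. With probability tending to one each has at least $n$ points, and random subsets of size $n$ are samples from $F_1$ and $F_2$. By (3.1), the laws of the data under the two priors are at total variation distance $o(1)$.

Suppose that, with probability tending to one, the pair lies in $\mathcal S_k$, with $\mathrm{KL}\le A$ under prior 0 and $\mathrm{KL}\ge A+\Delta$ under prior 1. Then

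$$\inf\sup\mathrm E|\widehat{\mathrm{KL}}-\mathrm{KL}|\ge(1/2-o(1))\Delta. \tag{3.2}$$

Indeed, if $\xi$ is the estimate truncated to $[A,A+\Delta]$, the two errors are at least $\xi-A$ and $A+\Delta-\xi$, while the two expectations of $\xi$ differ by $o(\Delta)$.

It remains to find $\Delta$. Put $\kappa_*=K/(Ln_*)$, which is of order $\kappa$, and $Z=1+|\sigma|/n_*$. The following statements hold with probability tending to one. In particular, $Z=1+O(\kappa)$ and $g$ has at most $k$ steps.

(a) Take $\varepsilon=1/4$ and $b=n^{-2}$, and let $f$ be the density of $\sigma/n_*$. The ratio $dF_2/dF_1$ equals $G$ on $[\beta,1]$ and $f/(1+f)$ on the circle. Hence the pair belongs to $\mathcal S_k$ and

$$Z\cdot\mathrm{KL}=\log G-\int_0^\beta f\log(1+1/f).$$

The integrand lies in $[0,1]$, and the spikes cover length at most $kb=o(\kappa)$. So the integral is $o(\kappa)$ under prior 1 and $\kappa_*\log(1+\beta/\kappa_*)+o(\kappa)$ under prior 0. As $\kappa$ is small, (3.2) applies with $\Delta=c\kappa\log(1/\kappa)$.

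(b) Take $b=J^3/n$, so that $kb\to0$. The probability that some spike has mass above $J$ is at most $Cke^{-\varepsilon J}$. The probability that some point is covered by more than $J$ spikes is at most $k(kb/\beta)^J$. Outside these events $g\le1$ on the circle, while $g=G/Z$ on $[\beta,1]$. Thus the pair belongs to $\mathcal S_k$.

The interval $[\beta,1]$ contributes $\log G+O(\kappa)$ to (1.1). On the spikes $c/(LJ^3)\le g\le1$, so they contribute $O(\kappa\log\log n)$. The rest of the circle has length $\beta-o(1)$. There $g=0$ under prior 1 and $g=\kappa_*/(\beta Z)$ under prior 0. Therefore we may take

$$\Delta=(1-o(1))\kappa_*\log\frac nk=(1-o(1))\frac{(1-\varepsilon)(1-3\varepsilon)}{1+\varepsilon}\cdot\frac{k\log(n/k)}{2n\log k}.$$

Apply (3.2) and let $\varepsilon\to0$. ∎

**THEOREM 3.1.** *For all $k\ge2$ and all sufficiently large $n$,*

$$c\,r(n,k)\le R_n(\mathcal S_k)\le C\,r(n,k),$$

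*with constants depending only on $G$. For fixed $\delta>0$ the same holds for $\mathcal M_k$, with constants depending also on $\delta$, if $2\le k\le\sqrt n/\log n$ or $k\ge n^{1/2+\delta}$.*

**Remark 3.1.** In both classes, uniformly consistent estimation is possible if and only if $k=o(n\log n)$. In the range $k\ge n^{1/2+\delta}$ the optimal order is attained by (1.4) without knowledge of $k$.

*Proof.* For $k\ge n^{1/2+\delta}$ apply Theorem 2.1 with $L=(\delta/4)\log n$, recalling that the error never exceeds $\log G$. For $k\le\sqrt n/\log n$ apply it with $L=1$. For $\mathcal S_k$ with $k\le n^{3/4}$ apply Theorem 2.2, since then $k/n\le4\kappa\log(e+1/\kappa)$. With $\delta=1/4$ these cases cover all $k$ for $\mathcal S_k$.

For $k\ge\sqrt n$ the lower bound is Lemma 4(a). For smaller $k$ we have $r(n,k)\le Cn^{-1/2}$. Let $F_1$ be uniform and let $g$ equal $1+a$ and $1-a$ on the two halves of $[0,1]$. Compare $a=a_0$ with $a=a_0+n^{-1/2}$, where $a_0=\min(1,G-1)/2$. The information number between the two laws of the sample is bounded, and the values of KL differ by at least $cn^{-1/2}$. The two-point bound finishes the proof. ∎

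## 4. Exact asymptotics of the minimax risk

Lemma 4 suggests taking $L$ close to $\log k$. In (1.4) this would inflate the variance along the whole line. We therefore use the large value of $L$ only in windows surrounded by long stretches with few $Y$'s.

**THEOREM 4.1.** *Suppose that $k=k_n$ satisfies*

$$\frac{\min\{\log(k/\sqrt n),\log(n/k)\}}{\log\log n}\to\infty. \tag{4.1}$$

*Then, for every fixed $G>1$,*

$$R_n(\mathcal S_k)=(1+o(1))\frac{k\log(n/k)}{4n\log k}.$$

*The same formula holds for the mean absolute error. It also holds if only rank estimators are allowed, or if $F_1$ is known to be uniform on $[0,1]$.*

**Remark 4.1.** For $k\sim n^\gamma$ with $1/2<\gamma<1$, the risk is asymptotic to $\frac{1-\gamma}{4\gamma}\,k/n$. With uniform $F_1$ this is the minimax error for the differential entropy of a bounded histogram with $k$ unknown bins.

*Proof.* By Lemma 4(b), only the upper bound is needed. Put

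$$\Lambda=\log\frac nk,\qquad L=\frac\varepsilon4\log\frac k{\sqrt n},\qquad L_*=(1-2\varepsilon)\log k,\qquad M=\lceil\log^4n\rceil,\qquad \rho=\frac{k\log\log n}L.$$

The two logarithms in the numerator of (4.1) add up to $\frac12\log n$. Hence $\rho=o(k\Lambda/\log k)$, and errors of order $\rho$ in our statistics are negligible.

Let $T,h,\chi,u$ correspond to $L$, and put $h_*=h_{L_*}$ and $d=h_*-h$. By (2.1) and Lemma 1,

$$|d(y)|\le\min(CL_*y^2,\,y,\,1/L),\qquad \hat d(m)^2\le C\min\{k^{1-\varepsilon},(7L_*)^{2m}\}. \tag{4.2}$$

Consider a pair of $X$'s at $t<s$ with $0\le t\le n$ and $j=m_X+1\le n$. Extend the window $(t,s)$ on each side by a *flank* of $Mj$ further spacings between $X$'s. We call the result the *outer window*. Let $m'$ be the number of $Y$'s in the two flanks. Define

$$W=\sum_{j\le n}\frac{W_j}{j(j+1)},\qquad W_j=\sum\{\hat d(m_Y)\hat\chi(m')-q_j(m_Y+m')\},$$

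where the last sum is over the pairs with the given $j$. Here $q_j(N)=\mathrm E\,\hat d(B)\hat\chi(N-B)$, where $\theta$ has the law Beta$(j,2Mj)$ and, given $\theta$, the variable $B$ is binomial $(N,\theta)$. The statistic $W$ depends only on the word. Our estimator is

$$\frac{T-W}n-c_L+\frac{k\Lambda}{4nL_*}. \tag{4.3}$$

Suppose that an outer window is unbroken, and condition on its ends and on the numbers of letters in it. All points inside are then independent and uniform, and the relative length of $(t,s)$ is distributed as $\theta$. So $q_j(m_Y+m')$ is the conditional mean of $\hat d(m_Y)\hat\chi(m')$. In particular, unbroken outer windows contribute nothing to $\mathrm EW$.

*The variance.* Let an unbroken outer window lie in a piece of height $a$, and let $z'$ be the total length of its flanks. By (4.2) and Lemma 1, the second moment of $\hat d(m_Y)\hat\chi(m')$ given the $X$'s is at most

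$$Ce^{2L}\exp\{a(49L_*^2z-3z'/4)\}.$$

For a window starting at a given $X$, the lengths $z$ and $z'$ are gamma variables of shapes $j$ and $2Mj$. Thus $49L_*^2z>3z'/4$ has probability at most $Ce^{-c\log^2n}$. On that event we use the bound $Ce^{2L}k^{1-\varepsilon}$, valid for the square of every term. Subtracting a conditional mean does not increase the second moment.

At most $(k+1)(2M+1)j$ outer windows are broken. The expected sum of squares of the terms of $W_j$ is therefore at most

$$V_j=Ce^{2L}(n+Mjk^{2-\varepsilon}).$$

Discard the outer windows longer than $8Mj$, and group the others by their left ends into blocks of length $8Mj$. Nonadjacent block sums are independent. With probability at least $1-Cne^{-cM}$, nothing is discarded and each block has at most $16Mj$ terms. The exceptional event is negligible, because each term is $O(n)$ and the number of terms is Poisson with mean $n$. Hence $\operatorname{Var}W_j\le CMjV_j$. Adding standard deviations and using (4.1), we get

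$$\{\operatorname{Var}(T-W)\}^{1/2}\le Ce^{2L}\sqrt n+Ce^L\big(\sqrt{Mn}+Mk^{1-\varepsilon/2}\log n\big)=o(k/\log n). \tag{4.4}$$

*Reduction of the bias.* If $w$ is the integral of $g$ over the outer window, the mean of $q_j(m_Y+m')$ given the $X$'s is $\mathrm E\,d(\theta w)\chi((1-\theta)w)$. Its absolute value is at most

$$CL_*\,\mathrm E\frac{\theta^2}{(1-\theta)^2}\le\frac{CL_*}{M^2}.$$

So the terms $q_j$ from broken outer windows contribute $O(kL_*M^{-1}\log n)=O(\rho)$ to $\mathrm EW$. The Mecke formula gives

$$\mathrm EW=\iint d(y)\,\eta\,z^{-2}+O(\rho),\qquad \eta=\eta(t,s)=z^2\,\mathrm E\frac{\chi(y')\,I\{j\le n,\ \text{outer window broken}\}}{j(j+1)}.$$

Here $y'$ is the integral of $g$ over the flanks, $j-1$ is Poisson with mean $z$, and, given $j$, the flanks have independent gamma lengths of shape $Mj$. Since $z^2\,\mathrm E\{j(j+1)\}^{-1}=1-(1+z)e^{-z}$, we have $0\le\eta\le\min(1,z^2)$.

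Consider first the windows $(t,s)$ inside one piece of height $a>0$. Let $p$ and $p'$ be their distances from its two ends. If the outer window is broken, then $y'\ge ap$ or $y'\ge ap'$. By (2.1),

$$\eta\le C(1+Lap)^{-2}+C(1+Lap')^{-2}.$$

By (4.2), the contribution of these windows is at most

$$\frac C{La}\int_0^\infty\frac{|d(az)|}{z^2}dz=\frac CL\int_0^\infty\frac{|d(w)|}{w^2}dw\le\frac{C\log\log n}L.$$

Pieces of height zero contribute nothing. Thus the unbroken windows contribute $O(\rho)$ to $\mathrm EW$, and nothing to $B_2$.

We turn to the broken windows. By (2.5), the part of $B_2$ involving $h(zg(t))$ is $O(k/L)$. For given $z$ the left ends of broken windows occupy length at most $\min\{n,(k+1)z\}$. Since $h,|d|\le1/L$, those with $z\le M$ or $z\ge n/k$ contribute $O(\rho)$ to $B_2$ and to $\mathrm EW$. Let $\Omega$ be the set of broken windows with $M<z<n/k$. On $\Omega$ we may replace $u$ by $z^{-2}$, by (2.2). It follows that

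$$B_2+\mathrm EW=\iint_\Omega\{\eta\,h_*(y)+(1-\eta)h(y)\}z^{-2}+O(\rho). \tag{4.5}$$

The integrand is nonnegative. We bound its two parts from above.

*The main part.* Consider the windows containing one given breakpoint and no other. If the breakpoint divides the window in proportion $\alpha$, then $y=a_\alpha z$ with $a_\alpha$ independent of $z$, and $dt=z\,d\alpha$. These windows contribute at most $\int h_*(w)\,dw/w\le C/L_*$.

The number of breakpoints in $(t,t+z)$ has integral at most $(k+1)z$ over $t$. So the left ends of windows with two or more breakpoints occupy length at most $(k+1)z/2$. Since $h_*\le1/L_*$,

$$\iint_\Omega h_*(y)z^{-2}\le\frac{k\Lambda}{2L_*}+O(\rho). \tag{4.6}$$

*The remainder.* On $\Omega$, with probability $1-O(e^{-cz})$, we have $j\le2z\le n$ and both flanks are shorter than $4Mz$. Let $y_-$ and $y_+$ be the integrals of $g$ over $(t-4Mz,t)$ and $(s,s+4Mz)$. As $\chi(w)\ge1-CLw$,

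$$1-\eta\le C\min(1,Ly_-)+C\min(1,Ly_+)+Ce^{-cz}.$$

The last term contributes $O(k/L)$. The first two are treated alike, and we consider the first.

Let $t$ lie in a piece of length $\ell$ and height $a$, at distance $p$ from its right end. Then $p\le\min(z,\ell)$. The windows with $(4M+1)z>\ell$ contribute at most

$$\frac CL\int_{\ell/(4M+1)}^\infty\frac{\min(z,\ell)}{z^2}dz\le\frac{C\log M}L.$$

For the other windows $y_-=4Maz$, which vanishes if $a=0$. Also $y\ge ap$, so that $h(y)\le CL^{-1}(1+Lap)^{-1}$. Integrate over $p<z$ and put $w=Laz$. The contribution is at most

$$\frac CL\int_0^\infty\min(1,Mw)\frac{\log(1+w)}{w^2}dw\le\frac{C\log M}L.$$

Summing over the pieces gives $\iint_\Omega(1-\eta)h(y)z^{-2}=O(\rho)$.

Together with (2.3), (2.4), (4.5) and (4.6), this shows that uniformly on $\mathcal S_k$,

$$-\frac{k\Lambda}{2L_*}-O(\rho)\le\mathrm E(T-W)-n(\mathrm{KL}+c_L)\le O(\rho).$$

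The last term of (4.3) centres this interval. By (4.4), the root mean square error of (4.3) is at most

$$(1+o(1))\frac{k\log(n/k)}{4(1-2\varepsilon)\,n\log k}.$$

Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎

**Remark 4.2.** We have not determined the constant for $\mathcal M_k$, nor for $\mathcal S_k$ outside (4.1). The exact order for $\mathcal M_k$ between the two ranges of Theorem 3.1 is also left open.
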